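# A short proof of the convergence rate of the warped wavelet estimator under interval censoring "case 1"

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chesneau and Willer showed that a hard thresholding warped wavelet estimator recovers a cumulative distribution function from strongly mixing, interval censored data at the rate $(\ln n/n)^{2s/(2s+1)}$. We give a short, self-contained proof of their theorem, with the same estimator and the same assumptions. The dependence is handled by capping a running product of exponentials at a fixed power of $n$. No Bernstein inequality for mixing processes, coupling theorem or weighted norm inequality is quoted.

**Key words and phrases:** Interval censoring, Strong mixing, Warped wavelets, Hard thresholding, Elementary proof.

**AMS Subject Classifications:** 62G05, 62G20, 60E15.

## 1 Introduction

In the interval censoring "case 1" model, a variable $X_i$ is inspected once, at a time $U_i$ independent of it. One records only $U_i$ and
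$$\delta_i=\mathbf 1_{\{X_i\le U_i\}}.$$
The processes $(X_i)_{i\in\mathbb Z}$ and $(\delta_i,U_i)_{i\in\mathbb Z}$ are strictly stationary, and $U_1$ has a known density $g$ with cumulative distribution function $G$. The problem is to recover the cumulative distribution function $F$ of $X_1$ from $(\delta_1,U_1),\dots,(\delta_n,U_n)$.

For independent data, adaptive estimators were built by Brunel and Comte [1]. Chesneau and Willer [4] treated exponentially strongly mixing data, with $g$ allowed to vanish or to be unbounded. Using the warped wavelets of Kerkyacharian and Picard [9], they obtained the rate $(\ln n/n)^{2s/(2s+1)}$ for the $\mathbb L_2$ risk over weighted Besov balls.

Their proof is the only one of this theorem that we know. It establishes second moment, fourth moment and tail bounds for the empirical coefficients, and then splits the risk into eight terms. It imports Davydov's covariance inequality, the Bernstein inequality of Liebscher [10] and a weighted norm inequality from [9]. The same probabilistic scheme is used for additive regression in [3].

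The deepest of these ingredients is the Bernstein inequality. Results of this kind are usually obtained by coupling with independent blocks (see [14]). Merlevède, Peligrad and Rio [11] use a Cantor-type construction instead, but their inequality loses a logarithm that cannot be afforded at the finest resolution level of the estimator.

We prove the tail bound directly, by a one-step recursion on a capped product. It is the only probabilistic estimate we need. The rest of the proof is a classical deterministic argument and a bound for a single resolution level, which we also prove.

Sections 2, 3 and 4 recall from [4] the assumptions, the function classes and the estimator. Section 5 states the theorem and discusses the proof and its sources. Section 6 contains the whole proof.

## 2 Notations and assumptions

The variables $X_i$ and $U_i$ take values in $[0,1]$. We write $|B|$ for the Lebesgue measure of a set $B$, and $\|\cdot\|$ for the norm of $\mathbb L_2([0,1])$.

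### 2.1 Assumptions on the dependence structure

Let $a_m$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $A\in\sigma((X_i,U_i);\,i\le0)$ and $B\in\sigma((X_i,U_i);\,i\ge m)$. We assume that, for some $\gamma,c>0$,
$$a_m\le\gamma e^{-cm},\qquad m\ge1.\tag{2.1}$$

### 2.2 Assumptions on the densities

The density $g$ satisfies the reverse Hölder inequality: for some constant $C_1$ and all intervals $B\subseteq[0,1]$,
$$|B|\int_Bg^2\le C_1\Big(\int_Bg\Big)^2.\tag{2.2}$$

Let $h_\ell(y,x,y_*,x_*)$ be the density of $(X_0,U_0,X_\ell,U_\ell)$ minus the product of the densities of $(X_0,U_0)$ and $(X_\ell,U_\ell)$. We assume that, for some constant $C_2$, all $1\le \ell\le n$ and all $x,x_*\in[0,1]$,
$$\int_0^x\!\int_0^{x_*}|h_\ell(y,x,y_*,x_*)|\,dy_*\,dy\le C_2\,g(x)g(x_*).\tag{2.3}$$

These are conditions (2.2), (2.3) and (2.5) of [4]. As in any reverse Hölder inequality, $C_1$ is understood not to depend on the interval. Lemma 6.1 below shows that $G$ is an increasing bijection of $[0,1]$.

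## 3 Warped wavelets and weighted Besov balls

Let $\phi_{j,k}$ and $\psi_{j,k}$, for $j\ge\tau$ and $0\le k<2^j$, be the boundary-adapted Daubechies scaling functions and wavelets on $[0,1]$, where $\tau$ is the coarsest level (see [5]). Sums over $k$ run from $0$ to $2^j-1$. Only two properties of these functions are used.

- For every $j_*\ge\tau$, the $\phi_{j_*,k}$ and the $\psi_{j,k}$ with $j\ge j_*$ form an orthonormal basis of $\mathbb L_2([0,1])$.
- For some integer $L\ge1$,
$$|\phi_{j,k}|,\ |\psi_{j,k}|\le L2^{j/2}\mathbf 1_{J_{j,k}},\qquad J_{j,k}=[(k-L)2^{-j},(k+L)2^{-j}].\tag{3.1}$$

At a given level $j$, each point lies in at most $2L+1$ of the intervals $J_{j,k}$.

The warped wavelet coefficients of $F$ and the associated weights are
$$\alpha_{j,k}=\int_0^1(F\circ G^{-1})\,\phi_{j,k},\qquad\beta_{j,k}=\int_0^1(F\circ G^{-1})\,\psi_{j,k},\qquad w_{j,k}=\int_{k2^{-j}}^{(k+1)2^{-j}}\frac{dy}{g(G^{-1}(y))}.$$
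For $s,M>0$, membership of $F$ in the weighted Besov ball $B^w_{s,\infty}(M)$ means that
$$2^j\sum_k\beta_{j,k}^2w_{j,k}\le M2^{-2js},\qquad j\ge\tau.\tag{3.2}$$

## 4 Estimator

Set $\rho_n=\sqrt{\ln n/n}$, and define the integers $j_0$ and $j_1$ by
$$\frac{\ln n}2<2^{j_0}\le\ln n,\qquad\frac n{2(\ln n)^3}<2^{j_1}\le\frac n{(\ln n)^3}.$$
Throughout, $n\ge3$ is such that $j_0\ge\tau$, so that the following definitions make sense. The empirical coefficients are
$$\hat\alpha_{j,k}=\frac1n\sum_{i=1}^n\delta_i\phi_{j,k}(G(U_i)),\qquad\hat\beta_{j,k}=\frac1n\sum_{i=1}^n\delta_i\psi_{j,k}(G(U_i)).\tag{4.1}$$
The estimator of [4] is, on $[0,1]$,
$$\hat F=\sum_k\hat\alpha_{j_0,k}\,\phi_{j_0,k}\circ G+\sum_{j=j_0}^{j_1}\sum_k\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\kappa\rho_n\}}\,\psi_{j,k}\circ G,\tag{4.2}$$
where $\kappa$ is a sufficiently large constant. We shall see that any $\kappa\ge24K$ will do, where
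$$K=\max\big(2Lb,\sqrt{1+4LbC_2}\big),\qquad b=1+7/c.\tag{4.3}$$
This choice involves neither $s$ nor $M$.

## 5 Performances of $\hat F$

### 5.1 Theoretical result

**Theorem 5.1** ([4, Theorem 5.1]). *Assume (2.1), (2.2) and (2.3), and let $\hat F$ be given by (4.2) with $\kappa\ge24K$. If $F\in B^w_{s,\infty}(M)$ for some $s>0$, then*
$$\mathbb E\left(\int_0^1(\hat F(x)-F(x))^2dx\right)\le C\left(\frac{\ln n}n\right)^{2s/(2s+1)},$$
*where $C$ depends only on $s,M,\kappa,L,\gamma,c,C_1$ and $C_2$.*

In [4], $\kappa$ is specified as a constant for which $\mathbb P(|\hat\beta_{j,k}-\beta_{j,k}|\ge\kappa\rho_n/2)\le Cn^{-4}$ at the levels $j_0,\dots,j_1$. Section 6.2 uses no other property of $\kappa$, so it also covers every such choice.

### 5.2 Conclusion and discussion

The main simplification lies in the tail bound, Proposition 6.1. It is classical to cut the sample into Bernstein blocks and apply Ibragimov's covariance inequality [8] to the exponentials of the block sums; see [2] and [11, Lemma 8]. Each application costs a mixing coefficient times the supremum of the running product. For blocks of length of order $\ln n$, the coefficient is only polynomially small, while the available bound on the supremum is exponential in $n/\ln n$.

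However, a polynomial tail bound does not require following the product beyond a power of $n$. We therefore cap it at $n^6$ after each multiplication, much as one stops a martingale, and the cost becomes negligible. We have not seen this device used for mixing sequences. A related recursion appears in [12] for products of indicators, which need no cap.

The other ideas are known, and we include their proofs.

- The covariance estimate (6.3) is taken from [4].
- Lemma 6.1 is a one-level form of the inequality that [4] draws from [9, Lemma 2]. Its proof is a standard argument on weights (see [6]).
- Working on the event where all empirical coefficients are accurate is a method of Donoho, Johnstone, Kerkyacharian and Picard [7]; see [13, Chapter 2] for hard thresholding. Here it removes both moment bounds, Davydov's inequality and the eight-term decomposition.

## 6 Proofs

Below, $C$ stands for a constant that depends only on the quantities listed in Theorem 5.1. It need not be the same at each occurrence.

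### 6.1 Auxiliary results

**Lemma 6.1.** *Under (2.2), $g>0$ almost everywhere on $[0,1]$. Moreover, for all $j\ge\tau$ and all real numbers $u_k$,*
$$\Big\|\sum_ku_k\,\psi_{j,k}\circ G\Big\|^2\le C2^j\sum_ku_k^2w_{j,k}\le C2^j\max_ku_k^2,\tag{6.1}$$
*and the same holds with $\phi_{j,k}$ in place of $\psi_{j,k}$.*

**Proof of Lemma 6.1.** For $B=[u,v]$ with $0\le u<v\le1$, put $p(u,v)=|B\cap\{g>0\}|/|B|$. By the Cauchy–Schwarz inequality and (2.2),
$$\Big(\int_Bg\Big)^2\le p(u,v)\,|B|\int_Bg^2\le C_1\,p(u,v)\Big(\int_Bg\Big)^2 .$$
So $p$ takes no value in $(0,1/C_1)$. It is continuous on a connected set and $p(0,1)>0$, hence $p\ge1/C_1$ everywhere. Lebesgue's differentiation theorem gives $g>0$ almost everywhere.

Now consider the intervals $A_k=G^{-1}([k2^{-j},(k+1)2^{-j}])$ and $B_k=G^{-1}(J_{j,k}\cap[0,1])\supseteq A_k$. The substitution $y=G(x)$ gives $w_{j,k}=|A_k|$. Thus $\sum_kw_{j,k}=1$, which proves the second inequality in (6.1). By the Cauchy–Schwarz inequality and (2.2) again,
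$$2^{-2j}|B_k|=|B_k|\Big(\int_{A_k}g\Big)^2\le w_{j,k}|B_k|\int_{B_k}g^2\le C_1w_{j,k}(2L2^{-j})^2,$$
that is, $|B_k|\le Cw_{j,k}$. Finally, (3.1) gives
$$\Big(\sum_ku_k\,\psi_{j,k}\circ G\Big)^2\le(2L+1)L^2\,2^j\sum_ku_k^2\mathbf 1_{B_k},$$
and likewise for $\phi_{j,k}$. Integrating proves the first inequality. $\square$

**Proposition 6.1.** *Under the assumptions of Section 2, let $j_0\le j\le j_1$, and let $(\hat\theta,\theta)$ be either $(\hat\alpha_{j,k},\alpha_{j,k})$ or $(\hat\beta_{j,k},\beta_{j,k})$. Then*
$$\mathbb P\big(|\hat\theta-\theta|\ge12K\rho_n\big)\le2(1+e\gamma)\,n^{-4}.$$

**Proof of Proposition 6.1.** Let $\chi$ be the corresponding function $\phi_{j,k}$ or $\psi_{j,k}$, and set $V_i=\delta_i\chi(G(U_i))-\theta$. Since $\mathbb E(\delta_i\mid U_i)=F(U_i)$ and $G(U_i)$ is uniform on $[0,1]$,
$$\mathbb E(V_i)=0,\qquad\mathbb E(V_i^2)\le\int_0^1\chi^2=1,\qquad|V_i|\le2L2^{j_1/2}\le\frac{2L}{\rho_n\ln n}.\tag{6.2}$$
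For $1\le\ell\le n$, the covariance $\mathbb E(V_0V_\ell)$ is the integral of $h_\ell$ against $\mathbf 1_{\{y\le x,\,y_*\le x_*\}}\chi(G(x))\chi(G(x_*))$. Hence (2.3) and the Cauchy–Schwarz inequality give
$$|\mathbb E(V_0V_\ell)|\le C_2\Big(\int_0^1|\chi|\Big)^2\le C_2|J_{j,k}|\le\frac{4LC_2}{\ln n}.\tag{6.3}$$

*Blocks.* Take $m=\lceil7c^{-1}\ln n\rceil$, so that $m\le b\ln n$ and $a_m\le\gamma n^{-7}$. Cut $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_R$ of length $m$, the last one possibly shorter. Put
$$Y_r=\frac{\rho_n}K\sum_{i\in I_r}V_i,\qquad v_r=\rho_n^2\operatorname{Card}(I_r).$$
Then $R\le n$ and $\sum_rv_r=\ln n$. By (6.2), (6.3) and (4.3),
$$|Y_r|\le\frac{2Lb}K\le1,\qquad\mathbb E(Y_r^2)\le\frac{1+4LbC_2}{K^2}\,v_r\le v_r.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, it follows that $\mathbb E(e^{Y_r})\le e^{v_r}$.

*The capped product.* Define
$$Z_{-1}=Z_0=1,\qquad Z_r=\min\big(n^6,\ Z_{r-2}\,e^{Y_r}\big),\qquad1\le r\le R.$$
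The variable $Z_{r-2}$ depends only on the observations in $I_1,\dots,I_{r-2}$, which are separated from $I_r$ by a full block. Write $Z_{r-2}\in[0,n^6]$ and $e^{Y_r}\in[0,e]$ as integrals of indicators. By stationarity and the definition of $a_m$,
$$\operatorname{Cov}(Z_{r-2},e^{Y_r})=\int_0^{n^6}\!\!\int_0^e\operatorname{Cov}\big(\mathbf 1_{\{Z_{r-2}>z\}},\mathbf 1_{\{e^{Y_r}>y\}}\big)\,dy\,dz\le en^6a_m\le\frac{e\gamma}n.$$
Therefore $\mathbb E(Z_r)\le e^{v_r}\,\mathbb E(Z_{r-2})+e\gamma/n$. By induction, for $1\le r\le R$,
$$\mathbb E(Z_r)\le\Big(1+\frac{re\gamma}n\Big)e^{v_1+\dots+v_r}\le(1+e\gamma)\,n.$$

If no $Z_r$ equals $n^6$, the cap never acts, and then $e^{Y_1+\dots+Y_R}=Z_{R-1}Z_R<n^{12}$. So Markov's inequality yields
$$\mathbb P\Big(\sum_{r=1}^RY_r\ge12\ln n\Big)\le\sum_{r=1}^R\mathbb P(Z_r=n^6)\le(1+e\gamma)\,n^{-4}.$$
Since $\sum_rY_r=n\rho_n(\hat\theta-\theta)/K$ and $\ln n=n\rho_n^2$, the event on the left is $\{\hat\theta-\theta\ge12K\rho_n\}$. Replacing $V_i$ by $-V_i$ bounds the other tail. $\square$

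### 6.2 Proof of Theorem 5.1

By (3.1), the empirical coefficients of level $j$ are at most $L2^{j/2}$ in absolute value. Level $j$ thus contributes at most $C2^j$ to $|\hat F|$, so for every sample
$$\|\hat F-F\|\le Cn.\tag{6.4}$$
Let $j_2$ be the largest integer with $2^{j_2}\le\rho_n^{-2/(2s+1)}$. We may assume that $j_0\le j_2\le j_1$. Indeed, this fails only for a finite set of values of $n$ determined by $s$, and these are covered by (6.4).

Let $\Omega_n$ be the event that
$$|\hat\alpha_{j_0,k}-\alpha_{j_0,k}|\le12K\rho_n\quad\text{and}\quad|\hat\beta_{j,k}-\beta_{j,k}|\le\kappa\rho_n/2$$
for all the coefficients appearing in (4.2). There are $2^{j_1+1}\le2n$ of them, so Proposition 6.1 gives $\mathbb P(\Omega_n^c)\le Cn^{-3}$.

*The coefficients on $\Omega_n$.* Put $d_{j,k}=\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\kappa\rho_n\}}-\beta_{j,k}$ for $j_0\le j\le j_1$, and $d_{j,k}=-\beta_{j,k}$ for $j>j_1$. If $\hat\beta_{j,k}$ passes the threshold, then $|d_{j,k}|\le\kappa\rho_n/2\le|\beta_{j,k}|$. If it does not, then $|d_{j,k}|=|\beta_{j,k}|\le3\kappa\rho_n/2$. Hence
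$$|d_{j,k}|\le\tfrac32\kappa\rho_n\quad(j_0\le j\le j_1),\qquad|d_{j,k}|\le|\beta_{j,k}|\quad(j\ge j_0).\tag{6.5}$$

*The loss on $\Omega_n$.* The wavelet series of $F\circ G^{-1}$ converges in $\mathbb L_2([0,1])$, so its composition with $G$ converges to $F$ in $\mathbb L_2(g(x)dx)$. As $g>0$ almost everywhere, a subsequence of the partial sums converges to $F$ almost everywhere. Fatou's lemma and the triangle inequality then give
$$\|\hat F-F\|\le\Big\|\sum_k(\hat\alpha_{j_0,k}-\alpha_{j_0,k})\,\phi_{j_0,k}\circ G\Big\|+\sum_{j\ge j_0}\Big\|\sum_kd_{j,k}\,\psi_{j,k}\circ G\Big\|.$$
Apply (6.1) to each term. Up to level $j_2$, all the coefficients on the right are at most $C\rho_n$ in absolute value. Beyond $j_2$, use the second bound in (6.5) together with (3.2). On $\Omega_n$ we obtain
$$\|\hat F-F\|\le C\sum_{j=j_0}^{j_2}2^{j/2}\rho_n+C\sum_{j>j_2}2^{-js}\le C\big(2^{j_2/2}\rho_n+2^{-j_2s}\big)\le C\rho_n^{2s/(2s+1)}.$$

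Using (6.4) outside $\Omega_n$, we conclude that
$$\mathbb E\big(\|\hat F-F\|^2\big)\le C\rho_n^{4s/(2s+1)}+Cn^2\cdot n^{-3}\le C\left(\frac{\ln n}n\right)^{2s/(2s+1)}.\qquad\square$$
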